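# Optimal sampling measures for penalized robust risk aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein, Kupper and Pohl compute worst case risks over distributions with given marginals in a Wasserstein ball by solving a penalized problem. The error depends on a parameter $\gamma$ and on a sampling measure, which the user is free to choose. We determine how much this choice can achieve for the quadratic penalty and $\ell^1$ transportation costs.

Consider Lipschitz objectives of $d\ge2$ risks, a reference copula whose density is bounded above and away from zero, and a sufficiently small fixed radius. Among all sampling measures that may depend on $\gamma$ but not on the objective, the smallest worst case error has exact order $\gamma^{-1/d}\log\gamma$. An explicit measure attains it. The three measures proposed by Eckstein, Kupper and Pohl have exact order $\gamma^{-1/(d+1)}$.

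For the worst case Average Value at Risk of a sum, the gain is larger. With distinct cost weights and bounded marginal densities, those three measures have error at least of order $\gamma^{-1/(k+1)}$, where $k\le d-1$ counts the risks that are too expensive to move at the given radius. Resampling a random subset of the risks instead gives order $1/\gamma$, with an instance-dependent constant. This holds for every integrable reference distribution, and also for every convex piecewise affine objective.

## 1 Introduction

### 1.1 Motivation

A firm usually knows its individual risks better than their dependence. Eckstein, Kupper and Pohl (2020), henceforth EKP, therefore fix the marginals and maximize the aggregated risk over a Wasserstein ball around a reference model. They solve the dual problem with neural networks, after replacing its pointwise constraint by a penalty integrated against a *sampling measure*.

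The penalty causes an error that no amount of training removes, and for the quadratic penalty this error always understates the worst case risk. EKP prove that it vanishes as the penalty parameter grows. Before their Proposition 2, they leave open whether the convergence is linear, or of which order it is. They also observe numerically that the sampling measure matters, and propose two modifications of their basic choice. This leads to the question of the present paper:

> How fast can the penalization converge if the sampling measure is chosen as well as possible?

### 1.2 Overview

Let $d\ge2$, let $\bar\mu\in\mathcal P(\mathbb R^d)$ have finite first moments and marginals $\bar\mu_i$, and fix a radius $\rho>0$. The cost is
$$c(x,y)=\sum_{i=1}^d w_i|x_i-y_i|,\qquad w_i>0 .$$
A *plan* is the law $\pi$ of a pair $(X,Y)$ with $X\sim\bar\mu$, $Y_i\sim\bar\mu_i$ for all $i$, and $\mathbb E\,c(X,Y)\le\rho$. We maximize over plans either
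$$J(\pi)=\mathbb E f(Y)\qquad\text{or}\qquad J(\pi)=\mathrm{AVaR}_\alpha(Y_1+\dots+Y_d),$$
where $f$ is Lipschitz and $\alpha\in(0,1)$. The maximum is attained, by weak compactness and uniform integrability. Write $\operatorname{gap}(\pi)=\max J-J(\pi)$.

For a sampling measure $\theta\in\mathcal P(\mathbb R^{2d})$, let $D(\pi|\theta)=\int(d\pi/d\theta)^2d\theta$ if $\pi\ll\theta$, and $D(\pi|\theta)=\infty$ otherwise. EKP implement the penalty $\beta_\gamma(t)=\gamma(t^+)^2$. By their Proposition 1(a), if $f$ is bounded and some plan has finite $D$, the penalized problem has the value
$$\sup_\pi\Big\{J(\pi)-\frac{D(\pi|\theta)}{4\gamma}\Big\}.$$
We use this formula as the definition in all cases. For the AVaR, the minimax theorem shows that it agrees with first penalizing and then minimizing over the AVaR threshold, as EKP do. The *penalization error* is thus
$$e_{\theta,\gamma}=\inf_\pi\Big\{\operatorname{gap}(\pi)+\frac{D(\pi|\theta)}{4\gamma}\Big\}\ \ge\ \frac1{4\gamma}.\tag{1}$$

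Let $\pi^{\rm diag}$ be the law of $(X,X)$, and let $\mathcal N$ be a fixed nondegenerate centered Gaussian on $\mathbb R^{2d}$. The three *standard* sampling measures of EKP are
$$\theta^{\rm prod}=\bar\mu\otimes\bar\mu_1\otimes\dots\otimes\bar\mu_d,\qquad
\theta^{\rm half}=\tfrac12\theta^{\rm prod}+\tfrac12\pi^{\rm diag},$$
$$\theta^{\rm third}=\tfrac12\theta^{\rm prod}+\tfrac14\pi^{\rm diag}+\tfrac14\,\pi^{\rm diag}*\mathcal N .$$
We introduce two others:
$$\theta^{\rm lazy}(dx,dy)=\bar\mu(dx)\bigotimes_{i=1}^d\big(\tfrac12\delta_{x_i}+\tfrac12\bar\mu_i\big)(dy_i),\qquad
\theta^{\log}_n(dx,dy)=\bar\mu(dx)\prod_{i=1}^d\frac{1_{[0,1]}(y_i)\,dy_i}{N_n(x_i)\,(|x_i-y_i|+1/n)} .$$
The second is used when $\bar\mu$ is a *copula*, that is, has uniform marginals on $[0,1]$. Its normalizing factor satisfies $N_n\le2\log(n+1)$.

The following table summarizes the orders of the error.

| Objective | Standard measures | Best possible | Attained by |
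|---|---|---|---|
| worst Lipschitz $f$ | $\gamma^{-1/(d+1)}$ | $\gamma^{-1/d}\log\gamma$ | $\theta_n^{\log}$, with $n$ depending on $\gamma$ |
| AVaR of the sum | at least $\gamma^{-1/(k(\rho)+1)}$ | $\gamma^{-1}$ | $\theta^{\rm lazy}$ |

The first row is Theorem 1. It assumes unit weights, a copula density bounded above and away from zero, and a small fixed radius. In the second row, the linear rate (Theorem 2) needs no further assumption. The lower bound (Theorem 3) assumes distinct weights and bounded marginal densities, and $k(\rho)\in\{0,\dots,d-1\}$ is nonincreasing in the radius. For an explicit class of copulas we show that $k(\rho)$ passes through all of $d-1,\dots,1$, and that these exponents are exact away from the jumps.

Section 2 contains the general results, and Section 3 explains how to draw from the new measures. Section 4 treats the AVaR and shows the limits of Theorem 2.

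### 1.3 Related literature

**Risk aggregation.** The duality for Wasserstein balls with fixed marginals, and a linear program for maxima of affine functions, are due to Gao and Kleywegt (2017). The penalization method comes from Eckstein and Kupper (2021). De Vecchi, Nendel and Vanduffel (2026, Section 4.4) give an explicit formula for the worst case AVaR with fixed marginals in a first order Wasserstein ball. Formula (6) below is a weighted representation of the same kind, and we use it only as a tool.

**Rates for regularized transport.** The closest work is Eckstein and Nutz (2024). They treat general divergences with respect to the product of the marginals. For quadratic regularization and Lipschitz costs on $\mathbb R^d\times\mathbb R^d$ they obtain the exponent $1/(d+1)$, and they show that their rates are sharp in examples. They also note that linear convergence is equivalent to the existence of an optimizer with finite divergence. The upper bound in Theorem 1(c) is an adaptation of their result.

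Further rates and asymptotics are in Carlier, Pegon and Tamanini (2023) and Cardoso-Perelló, González-Sanz and Nutz (2026). Azizian, Iutzeler and Malick (2023) treat Wasserstein balls without marginal constraints. These works analyze a given regularizing measure. We are not aware of an earlier result that optimizes the rate over all such measures.

**Tools.** Our discretizations are versions of the block approximation of Carlier, Duval, Peyré and Schmitzer (2017). For the entropic selection of optimal couplings under the distance cost, see Di Marino and Louet (2018) and Nutz and Zhong (2026). Lemma 1 derives a counting inequality from the familiar product form of entropy maximizers. The random set in the proof of Theorem 1(a) is a stratified Latin hypercube in the sense of Tang (1993).

## 2 Results

Throughout, $C$ denotes a finite positive constant that does not depend on $\gamma$ and may change from line to line. All lower bounds use one observation. By the Cauchy–Schwarz inequality, $D(\pi|\theta)\ge\pi(B)^2/\theta(B)$ for every Borel set $B$. Hence, if every plan with gap at most $\varepsilon$ satisfies $\pi(B)\ge b$, then
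$$e_{\theta,\gamma}\ge\min\Big\{\varepsilon,\ \frac{b^2}{4\gamma\,\theta(B)}\Big\}.\tag{2}$$

### 2.1 The optimal rate for Lipschitz objectives

Let $\mathcal E(\theta,\gamma)$ be the supremum of $e_{\theta,\gamma}$ over all $f:[0,1]^d\to\mathbb R$ that are 1-Lipschitz for the $\ell^1$ norm. The upper bound in Theorem 1 rests on the following lemma, which says that long optimal moves can be spread out.

**Lemma 1.** *Let $(\Omega,c)$ be a finite metric space, and let $V(x,y)$ be the number of points $z$ with $c(x,z)+c(z,y)=c(x,y)$. Any two probability measures $\nu,\nu'$ on $\Omega$ have a $c$-optimal coupling $P$ such that*
$$\sum_{P(x,y)>0}V(x,y)\,\frac{P(x,y)^2}{\nu(x)\nu'(y)}\le|\Omega| .$$

*Proof.* By Kantorovich–Rubinstein duality, there is a 1-Lipschitz function $u$ such that the optimal couplings are exactly those concentrated on
$$\Gamma=\{(x,y):u(y)-u(x)=c(x,y)\}.$$
Let $P$ maximize the Shannon entropy among them.

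Fix $z$. By the Lipschitz property and the triangle inequality, the pairs $(x,y)\in\Gamma$ with $c(x,z)+c(z,y)=c(x,y)$ form the rectangle
$$\Gamma_z=\{x:(x,z)\in\Gamma\}\times\{y:(z,y)\in\Gamma\}.$$
Suppose that the restriction of $P$ to $\Gamma_z$ has mass $m>0$, and call its marginals $p\le\nu$ and $p'\le\nu'$. Replacing the restriction by $p\otimes p'/m$ gives another optimal coupling, which has strictly larger entropy unless it equals $P$. Therefore $P=p\otimes p'/m$ on $\Gamma_z$, and
$$\sum_{\Gamma_z}\frac{P(x,y)^2}{\nu(x)\nu'(y)}=\frac1{m^2}\sum_x\frac{p(x)^2}{\nu(x)}\sum_y\frac{p'(y)^2}{\nu'(y)}\le1 .$$
Summing over $z$ proves the claim. ∎

**Theorem 1.** *Let $w_1=\dots=w_d=1$ and let $\bar\mu$ be a copula. The following bounds hold for all sufficiently large $\gamma$.*

*(a) Suppose that $\bar\mu$ has a density with values in $[1/M,M]$ and that $\rho\le\rho_0:=16^{-(d+1)}/(6M)$. Then*
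$$\inf_{\theta\in\mathcal P(\mathbb R^{2d})}\mathcal E(\theta,\gamma)\ge C^{-1}\gamma^{-1/d}\log\gamma,$$
*where $C$ depends only on $d,M,\rho$.*

*(b) For every copula and every $\rho>0$, the choice $n=\lceil\gamma^{1/d}/\log\gamma\rceil$ gives*
$$\mathcal E(\theta^{\log}_n,\gamma)\le C\gamma^{-1/d}\log\gamma .$$

*(c) Under the assumptions of (a), each standard measure $\theta$ satisfies*
$$C^{-1}\gamma^{-1/(d+1)}\le\mathcal E(\theta,\gamma)\le C\gamma^{-1/(d+1)} .$$

*Proof of (a).* We construct an objective that forces a fixed amount of mass to land near a thin set, after moving a distance of order $h_i$ in each coordinate $i$. A sampling measure cannot anticipate the set, which accounts for the power of $\gamma$. Nor can it anticipate the $d$ scales $h_i$, which accounts for the logarithm.

*Step 1) Parameters.* Put $a=1/16$ and $m=a^{d-1}/M$, so that $\rho_0=ma^2/6$. Fix a power of two $s\le\min\{a,\rho\}$ with $2^dMs^{d-1}\le m/2$. Set
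$$Q=[0,s]^d,\qquad b=\frac{(s/8)^d}{3M},\qquad\delta=\frac b{2d}<\frac18 .$$
Let $L$ be a large power of two, $n=L^d$ and $\eta=s/n$. A *shape* is a vector $h$ of powers of two with
$$\frac{2s}{\delta L}\le h_i\le\frac s{2d}\qquad\text{for all }i .$$
There are at least $C^{-1}(\log n)^d$ shapes, and each satisfies $\eta\le s/L\le\delta h_i/2<h_i/16$.

Divide $Q$ into $n$ *coarse* cubes of side $s/L$, and into *fine* cubes of side $\eta$. Each coarse interval on an axis contains $L^{d-1}$ fine intervals and is the projection of $L^{d-1}$ coarse cubes. Match these cubes with these fine intervals by a uniformly random bijection, independently for each axis and each coarse interval. This selects one fine cube in each coarse cube. Let $T$ be the union of the selected cubes. Their projections on any axis have disjoint interiors, and a given fine cube is selected with probability $n^{-(d-1)}$.

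*Step 2) The objective.* Fix a shape $h$ and a realization of $T$. Let
$$\xi_i(x)=\operatorname{dist}(x_i,2h_i\mathbb Z)/h_i\in[0,1].$$
For each $i$ define two boxes
$$R_i^+=\{x:x_i\in[0,a],\ x_j\in[\tfrac12,\tfrac12+a]\text{ for }j\ne i\},$$
$$R_i^-=\{x:x_i\in[0,a],\ x_j\in[\tfrac34,\tfrac34+a]\text{ for }j\ne i\}.$$
Set $u=\sum_ih_i\xi_i$ on $Q$ and $u(x)=\pm x_i$ on $R_i^\pm$. These $2d+1$ boxes have mutual distances at least $3a$, and $|u|\le a$ on them. So $u$ is 1-Lipschitz on their union, and we extend it to a 1-Lipschitz function on $[0,1]^d$. Define
$$W=\{x\in Q:\max_i\xi_i(x)<1-\delta\},\qquad T'=\{x\in T:\min_i\xi_i(x)\ge\tfrac12\},$$
$$f=u-\operatorname{dist}(\,\cdot\,,W^c\cup T').$$
Distances are in $\ell^1$ and complements are taken in $[0,1]^d$. The function $f/2$ is 1-Lipschitz. With $\Delta(x,y)=c(x,y)-u(y)+u(x)\ge0$, every plan satisfies
$$\mathbb Ef(Y)\le\int u\,d\bar\mu+\rho-\mathbb E\big[\Delta(X,Y)+\operatorname{dist}(Y,W^c\cup T')\big].\tag{3}$$

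*Step 3) The optimal value is $\int u\,d\bar\mu+\rho$.* We need a plan of cost exactly $\rho$ with $\Delta(X,Y)=0$ and $Y\in W^c\cup T'$.

Move each $x\in W$, within its cell of the grid $\prod_ih_i\mathbb Z$, to the point $x'$ with $\xi_i(x')=(1+\xi_i(x))/2$ for all $i$. Then draw $y$ uniformly from the selected fine cube in the coarse cube of $x'$. Since $s/L$ divides $h_i/2$, the point $y$ lies in the same cell and belongs to $T'$. The first move raises each $\xi_i$ by at least $\delta/2$, and the second changes it by at most $\delta/2$. Hence $\Delta(x,y)=0$.

A coarse cube receives mass at most $2^dMs^d/n$. By the disjointness of the projections, each marginal of the arriving mass therefore has density at most $2^dMs^{d-1}\le m/2$.

We restore the marginals with the boxes $R_i^\pm$. The $i$-th marginal of $\bar\mu$ restricted to either box has density at least $m$ on $[0,a]$. Thus any measure $\zeta$ on $[0,a]^2$ whose first marginal has density at most $m$ can be realized by moves of coordinate $i$ alone, using mass from $R_i^+$ for upward moves and from $R_i^-$ for downward moves. All these moves have $\Delta=0$ and end in $W^c$.

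For each $i$, take for $\zeta$ the reversal of the $i$-th coordinate of the move from $W$. This makes all marginals uniform again. The cost so far is at most $2\sum_ih_i\le s\le\rho$.

Finally, add to $\zeta$ for $i=1$ the measure with constant density $tm/(2a)$ on $[0,a]^2$, where $t\in[0,1]$. Its two marginals coincide and have density at most $m/2$, and its cost is $t\rho_0$. Choose $t$ so that the total cost is $\rho$, and leave all remaining mass in place.

*Step 4) Nearly optimal plans.* Define
$$H_h=\{(x,y):h_i/8\le|x_i-y_i|\le h_i\text{ for all }i\},\qquad B=\{(x,y)\in H_h:\operatorname{dist}(y,T)\le\eta\}.$$
We claim that a plan with gap at most $b\eta$ has $\pi(B)\ge b$.

The set $\{x\in Q:\frac18\le\xi_i(x)\le\frac14\text{ for all }i\}$ has $\bar\mu$-measure at least $3b$. By (3), Step 3 and Markov's inequality, with probability at least $2b$ the point $x=X$ lies in this set and $y=Y$ satisfies
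$$\Delta(x,y)\le\eta,\qquad\operatorname{dist}(y,W^c\cup T')\le\eta .$$

Consider such a pair. Let $I_i$ be the segment from $x_i$ to the nearest odd multiple of $h_i$. Then $\operatorname{dist}(y_i,I_i)\le\eta$. Otherwise the box spanned by $x$ and $y$ would contain a point $z\in Q$ that differs from $x$ only in coordinate $i$ and has $\operatorname{dist}(z_i,I_i)=\eta$. This would give
$$\Delta(x,y)=\Delta(x,z)+\Delta(z,y)\ge\Delta(x,z)=2\eta .$$
Consequently $|x_i-y_i|\le h_i$ for all $i$, and $\operatorname{dist}(y,Q^c)>\eta$.

Two cases remain. If $y$ is within $\eta$ of $Q\setminus W$, then $\max_i\xi_i(y)\ge1-2\delta$. Each $\xi_i(Y)$ is uniform on $[0,1]$, so this has probability at most $2d\delta=b$. Otherwise $y$ is within $\eta$ of $T'$. Then $\xi_i(y)\ge7/16$ for all $i$, so $|x_i-y_i|\ge h_i/8$ and $(x,y)\in B$. This proves the claim.

*Step 5) Choice of $h$ and $T$.* Let $\theta$ be arbitrary. A point is within $\eta$ of at most $4^d$ fine cubes. Averaging over $T$, we find for each shape a realization with
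$$\theta(B)\le4^dn^{-(d-1)}\theta(H_h).$$
Applying (2) to $f/2$ gives
$$\mathcal E(\theta,\gamma)\ge C^{-1}\min\Big\{\frac1n,\ \frac{n^{d-1}}{\gamma\,\theta(H_h)}\Big\}.\tag{4}$$
A pair $(x,y)$ belongs to at most $4^d$ of the sets $H_h$, so some shape has $\theta(H_h)\le C(\log n)^{-d}$. Choosing $L$ such that $n$ is of order $\gamma^{1/d}/\log\gamma$ proves (a).

*Proof of (b).* Let $n\ge2d/\rho$ and let $f$ be 1-Lipschitz. Mix an optimal plan with $\pi^{\rm diag}$, giving the latter the weight $2d/(n\rho)$. The mixture has cost at most $\rho-2d/n$. Its gap is at most $2d/n$, because $\operatorname{gap}(\pi^{\rm diag})\le\rho$.

Divide $[0,1]^d$ into cubes $Q_x$ of side $1/n$, indexed by the set $\Omega$ of their centers. Let $\nu$ and $\nu'$ be the laws of the cubes containing $X$ and $Y$ under the mixture. Uniformity of the marginals gives $\nu'(y)\le1/n$. Take $P$ from Lemma 1 and set
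$$\pi=\sum_{P(x,y)>0}P(x,y)\ \bar\mu(\,\cdot\,|Q_x)\otimes\mathrm{Unif}(Q_y).$$
This measure has the required marginals. Rounding to the centers and undoing the rounding each add at most $d/n$ to the cost, so $\pi$ is a plan. Its gap is at most $3d/n$.

On the grid we have $V(x,y)=\prod_i(n|x_i-y_i|+1)$. On $Q_x\times Q_y$, the density of $\pi$ with respect to $\theta^{\rm prod}$ equals $n^dP(x,y)/\nu(x)$. The density of $\theta^{\log}_n$ there is at least $n^d(4\log(n+1))^{-d}/V(x,y)$. Lemma 1 and $\nu'\le1/n$ yield
$$D(\pi|\theta_n^{\log})\le(4\log(n+1))^d\sum_{x,y}V(x,y)\frac{P(x,y)^2}{\nu(x)}\le(4\log(n+1))^d\,n^{d-1}.$$
Inserting this into (1) proves (b).

*Proof of (c).* The plan just constructed has $D(\pi|\theta^{\rm prod})\le n^d$, and each standard measure dominates $\theta^{\rm prod}/2$. Hence $\mathcal E(\theta,\gamma)\le3d/n+n^d/(2\gamma)$.

Conversely, the diagonal does not meet $H_h$, and the remaining parts of a standard measure give $y-x$ a bounded density. For the smallest shape we get $\theta(H_h)\le C\prod_ih_i\le C/n$. Then (4) gives $\mathcal E(\theta,\gamma)\ge C^{-1}\min\{1/n,n^d/\gamma\}$. In both bounds take $n$ of order $\gamma^{1/(d+1)}$. ∎

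**Remark 1.** EKP phrase their question in terms of the divergence $\alpha_\varepsilon$ needed by an $\varepsilon$-optimal plan. Under the assumptions of (a), the proof shows that its worst case order is $\varepsilon^{-d}$ for the standard measures. For the best measure at accuracy $\varepsilon$ it is $\varepsilon^{-(d-1)}\log^d(1/\varepsilon)$.

**Remark 2.** The logarithm is caused by the Wasserstein constraint, so (a) needs some restriction on the radius. If $\rho\ge d$, the constraint is void and we may use $P=\nu\otimes\nu'$ in the proof of (b). Then $D(\pi|\theta^{\rm prod})\le n^{d-1}$, and the error is $O(\gamma^{-1/d})$.

### 2.2 Linear convergence

For maxima of affine functions we construct an exact optimizer with bounded density. The construction treats one risk at a time. Probability spaces are enlarged whenever additional randomization is needed.

**Lemma 2.** *Let $X$ and $Y$ be integrable real random variables with the same law $\nu$, and let $Z$ take finitely many real values. There are a random variable $Y'\sim\nu$ and a constant $C$ such that*
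$$\mathbb E|Y'-X|\le\mathbb E|Y-X|,\qquad\mathbb E[ZY']\ge\mathbb E[ZY],\qquad\operatorname{Law}(Y'\,|\,X,Z)\le\delta_X+C\nu .$$

*Proof.* *Step 1) A candidate for each $\lambda\ge0$.* Write $X=q(U)$, where $q$ is the quantile function of $\nu$ and $U$ is uniform on $(0,1)$. Let $s_1<\dots<s_N$ be the distinct numbers $z\pm\lambda$, with $z$ ranging over the values of $Z$, and put $s_0=-\infty$. For $t\in[0,1]$ define
$$B_j(t)=\{Z+\lambda\le s_j\}\cup\{U\le t,\ Z-\lambda\le s_j\},\qquad t_j=\min\{t:\mathbb P(B_j(t))\le t\}.$$
Continuity in $t$ gives $\mathbb P(B_j(t_j))=t_j$. Monotonicity in $j$ gives $0=t_0\le t_1\le\dots\le t_N=1$. So the events $B_j=B_j(t_j)$ increase from the empty event to the sure event.

Let $\iota$ be the first index $j$ for which $B_j$ occurs, and let $I_j=(t_{j-1},t_j]$. Since $\mathbb P(\iota=j)=\mathbb P(U\in I_j)$,
$$p_j:=\mathbb P(\iota=j,\ U\notin I_j)=\mathbb P(\iota\ne j,\ U\in I_j).$$
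Set $U'=U$ if $U\in I_\iota$. On $\{\iota=j,\ U\notin I_j\}$, draw $U'$ independently from the law of $U$ given $\{\iota\ne j,\ U\in I_j\}$, which has density at most $1/p_j$. Then $U'$ is uniform and $U'\in I_\iota$. The variable $Y^\lambda=q(U')$ has law $\nu$, and it satisfies the required bound on the conditional law with $C=1+\sum_{p_j>0}1/p_j$.

*Step 2) Optimality of the candidate.* Put $\sigma=s_\iota$. On $\{\iota=j\}$, the event $B_j$ occurs and $B_{j-1}$ does not. This has three consequences:

- Always $Z-\lambda\le s_j\le Z+\lambda$.
- If $U\le t_{j-1}$, then $Z-\lambda>s_{j-1}$, so $Z-\lambda=s_j$.
- If $U>t_j$, then $Z+\lambda\le s_j$, so $Z+\lambda=s_j$.

Thus $|Z-\sigma|\le\lambda$ and $(Z-\sigma)(Y^\lambda-X)=\lambda|Y^\lambda-X|$. Both $\sigma$ and $Y^\lambda$ are nondecreasing functions of $U'$, so the rearrangement inequality gives $\mathbb E[\sigma Y]\le\mathbb E[\sigma Y^\lambda]$. Therefore
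$$\begin{aligned}\mathbb E\big[ZY-\lambda|Y-X|\big]&\le\mathbb E\big[\sigma Y+(Z-\sigma)X\big]\\&\le\mathbb E\big[\sigma Y^\lambda+(Z-\sigma)X\big]=\mathbb E\big[ZY^\lambda-\lambda|Y^\lambda-X|\big].\end{aligned}\tag{5}$$

*Step 3) Mixing.* The construction depends on $\lambda$ only through the ordering of the numbers $z\pm\lambda$. It therefore produces finitely many laws of $(X,Z,Y^\lambda)$. Let $\mathcal H$ be the convex hull of the points $(\mathbb E|Y^\lambda-X|,\mathbb E[ZY^\lambda])$ and $(0,\mathbb E[ZX])$.

The point $(\mathbb E|Y-X|,\mathbb E[ZY])$ belongs to the closed convex set $\mathcal H+\mathbb R_+\times\mathbb R_-$. Otherwise some functional $(r,v)\mapsto\lambda'v-\lambda r$ with $\lambda,\lambda'\ge0$ would be strictly larger at this point than on $\mathcal H$. The case $\lambda'=0$ is excluded by the point $(0,\mathbb E[ZX])$, and the case $\lambda'>0$ by (5). Hence a finite mixture of $X$ and the variables $Y^\lambda$ has all three properties. ∎

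**Theorem 2.** *Let $\bar\mu$ have finite first moments, and let the weights and the radius be arbitrary. Suppose that $J$ is the AVaR of the sum, or that $J(\pi)=\mathbb Ef(Y)$ with $f$ a maximum of finitely many affine functions. Then some optimal plan satisfies $\pi\le K\theta^{\rm lazy}$, where $K<\infty$ depends on the instance. In particular,*
$$\frac1{4\gamma}\le e_{\theta^{\rm lazy},\gamma}\le\frac K{4\gamma}\qquad\text{for all }\gamma>0 .$$

*Proof.* Let $(X,Y)$ be optimal. There is a finitely valued random vector $(Z_0,Z_1,\dots,Z_d)$ such that the objective at any $Y'$ is at least $\mathbb E[Z_0+\sum_iZ_iY_i']$, with equality for $Y'=Y$. For a maximum of affine functions, take the coefficients of a piece that is active at $Y$. For the AVaR, take $Z_0=0$ and $Z_i=1_A/(1-\alpha)$, where $A$ maximizes $\mathbb E[1_A\sum_iY_i]$ among events of probability $1-\alpha$.

Apply Lemma 2 to each $(X_i,Y_i,Z_i)$. Draw the $Y_i'$ from the resulting kernels, conditionally independently given $(X,Z)$. The marginals are unchanged, the cost does not increase, and the objective does not decrease. So $(X,Y')$ is optimal. With a common constant $C\ge1$,
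$$\operatorname{Law}(Y'|X)\le\bigotimes_i(\delta_{X_i}+C\bar\mu_i),$$
and we may take $K=(2C)^d$. The error bounds follow from (1). ∎

**Remark 3.** For every penalty $\beta$ allowed by EKP, the conjugate $\beta^*$ is bounded above on $[0,K]$. For these objectives and $\theta^{\rm lazy}$, their quantity $\alpha_\varepsilon$ can therefore be bounded uniformly in $\varepsilon$, whichever penalty is used.

## 3 Implementation

Both measures require only the ability to simulate $\bar\mu$. To draw from $\theta^{\rm lazy}$, draw $x\sim\bar\mu$ and toss a fair coin for each risk. According to the outcome, either keep $x_i$ or replace it by an independent draw from $\bar\mu_i$. The measure $\theta^{\rm half}$ differs only in using one coin for all risks together.

To draw from $\theta_n^{\log}$, draw $x\sim\bar\mu$ and then draw the $y_i$ independently, with densities proportional to $(|x_i-y_i|+1/n)^{-1}$ on $[0,1]$. Their distribution functions can be inverted explicitly.

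For copulas, the mixture $\frac12\theta^{\rm lazy}+\frac12\theta_n^{\log}$ retains the upper bounds of Theorems 1(b) and 2, up to a factor of two. These bounds concern the penalization error only, not the errors from network approximation or training.

## 4 Examples

### 4.1 Average Value at Risk with the standard sampling measures

Suppose that $w_1<\dots<w_d$ and that the marginals have bounded densities. Write $S=\sum_iX_i$, and let $\Phi(\rho)$ be the worst case AVaR at radius $\rho$. Since the AVaR is concave in the distribution, $\Phi$ is concave and nondecreasing. Using its left derivative, put
$$\lambda(\rho)=2(1-\alpha)\Phi'_-(\rho).$$
Call risk $i$ *frozen* if $\lambda(\rho)w_i>1$, and let $k(\rho)$ be the number of frozen risks.

We first describe $k(\rho)$. A *tail event* of a random variable $R$ is an event $A$ of probability $1-\alpha$ that maximizes $\mathbb E[R1_A]$. For any event of that probability, let
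$$G_i(A)=(1-\alpha)\mathrm{AVaR}_\alpha(X_i)-\mathbb E[X_i1_A]\ge0 .$$
Then
$$(1-\alpha)\Phi(\rho)=\max\Big\{\mathbb E[S1_A]+\sum_ig_i:\ \mathbb P(A)=1-\alpha,\ \ 0\le g_i\le G_i(A),\ \ 2\sum_iw_ig_i\le\rho\Big\}.\tag{6}$$
For "$\le$", take a tail event $A$ of $\sum_iY_i$ and $g_i=(\mathbb E[(Y_i-X_i)1_A])^+$. This is feasible, because $\mathbb EY_i=\mathbb EX_i$ implies
$$\mathbb E[(Y_i-X_i)1_A]\le\tfrac12\mathbb E|Y_i-X_i| .\tag{7}$$
For "$\ge$", let $q_i$ be the $\alpha$-quantile of $X_i$. The events $A\cap\{X_i\le q_i\}$ and $A^c\cap\{X_i>q_i\}$ have equal probability. Exchanging the conditional laws of $X_i$ on them gains $G_i(A)$ and costs $2w_iG_i(A)$. If $g_i>0$, perform this exchange with probability $g_i/G_i(A)$.

For $\lambda>0$, the Lagrangian of (6) is $\mathbb E[S1_A]+\sum_i(1-\lambda w_i)g_i$. Maximizing first over $g$ shows that its maximizers are described by
$$A\text{ is a tail event of }\sum_j\min\{1,\lambda w_j\}X_j,\qquad
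g_i=\begin{cases}G_i(A)&\text{if }\lambda w_i<1,\\0&\text{if }\lambda w_i>1,\end{cases}\tag{8}$$
with $g_i\in[0,G_i(A)]$ arbitrary if $\lambda w_i=1$. Each maximizer is optimal for the radius that it uses. Let $A_i$ be the event for $\lambda=1/w_i$, and put $r_i=2\sum_{j<i}w_jG_j(A_i)$. Varying $g_i$ shows that $\lambda(\rho)=1/w_i$, and hence
$$k(\rho)=d-i,\qquad\text{for }r_i<\rho\le r_i+2w_iG_i(A_i).\tag{9}$$
In particular, $k(\rho)=d-1$ for all small radii, unless the tail event of $S$ is also a tail event of $X_1$.

**Theorem 3.** *Let $w_1<\dots<w_d$, let the marginals have bounded densities, let $J$ be the AVaR of the sum, and let $\theta$ be a standard measure.*

*(a) For each $\rho>0$, we have $e_{\theta,\gamma}\ge C^{-1}\gamma^{-1/(k(\rho)+1)}$ for all $\gamma\ge1$.*

*(b) Suppose further that $\bar\mu$ is a copula with density in $[1/M,M]$ and that*
$$w_d/w_1<\mathrm{VaR}_\alpha(S)<d-w_d/w_1 .$$
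*Then all intervals in (9) have positive length. If $k(\rho)\ge1$ and $\rho$ is not a jump point of $k$, then $e_{\theta,\gamma}\le C\gamma^{-1/(k(\rho)+1)}$ for all large $\gamma$.*

*Proof of (a).* For $k=k(\rho)=0$ this is (1). Let $k\ge1$, let $\mathcal I$ be the set of frozen risks, and put $\lambda=\lambda(\rho)>0$. Given a plan, write $m_i=\mathbb E|Y_i-X_i|$.

Resetting $Y_i$ to $X_i$ for $i\in\mathcal I$ lowers the cost by $\sum_{\mathcal I}w_im_i$. By (7) and the concavity of $\Phi$,
$$J(\pi)\le\Phi\Big(\rho-\sum_{i\in\mathcal I}w_im_i\Big)+\frac{\sum_{i\in\mathcal I}m_i}{2(1-\alpha)}\le\Phi(\rho)-\sum_{i\in\mathcal I}\frac{(\lambda w_i-1)m_i}{2(1-\alpha)} .$$
So a gap of at most $\varepsilon$ implies $m_i\le C\varepsilon$ for all frozen $i$.

Moreover, $\Phi(\rho)>\Phi(0)$ and $J(\pi)\le\Phi(0)+\sum_im_i/(2(1-\alpha))$. Since the marginals are fixed, the variables $|Y_i-X_i|$ are uniformly integrable over all plans. Hence there are $b,\varepsilon_0>0$ such that $\mathbb P(X\ne Y)\ge2b$ whenever the gap is at most $\varepsilon_0$. By Markov's inequality, a plan with gap at most $\varepsilon\le\varepsilon_0$ gives mass at least $b$ to
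$$B=\{(x,y):x\ne y,\ |x_i-y_i|\le C\varepsilon\text{ for all }i\in\mathcal I\}.$$
Each standard measure has $\theta(B)\le C\varepsilon^k$, because its off-diagonal part gives $(y_i-x_i)_{i\in\mathcal I}$ a bounded density. Apply (2) with $\varepsilon=\varepsilon_0\gamma^{-1/(k+1)}$. ∎

Part (b) is proved in the Appendix.

The bank case study of EKP has six risks, distinct weights $1/\bar\sigma_i$ and the sampling measure $\theta^{\rm third}$. Three of its marginals are empirical, so Theorem 3 applies to continuous versions of it with bounded marginal densities. In such a model with $G_1(A_1)>0$, the error at small radii is at least of order $\gamma^{-1/6}$. With $\theta^{\rm lazy}$ it is of order $\gamma^{-1}$, and Theorem 2 covers the empirical marginals as well.

### 4.2 Objectives for which linear convergence fails

Neither convexity nor piecewise affinity can be dropped from Theorem 2, whichever sampling measure is used. Unlike in Theorem 1(a), the objectives below do not depend on $\gamma$.

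**Proposition 1.** *Let $\bar\mu$ be any copula, let the weights and $\rho>0$ be arbitrary, and fix any sampling measure $\theta$. There are a continuous piecewise affine function $f_1$ and a smooth convex function $f_2$ on $[0,1]^d$ whose errors are at least $C^{-1}\gamma^{-1/d}$ and $C^{-1}\gamma^{-2/(d+1)}$, respectively, for all $\gamma\ge1$.*

*Proof.* Let $\Lambda(y)=(y_i-y_1)_{i=2}^d$. By the differentiation theorem for measures, there is $v\in(0,\frac12)^{d-1}$ such that
$$\theta\big(\|\Lambda(y)-v\|_1\le t\big)\le Ct^{d-1}\qquad\text{for all }t>0 .$$
Fix $r\in(0,\frac12)$ with $2r\sum_iw_i\le\rho$, and let $E=\{X_1\le r\}$. Put $Y_1=X_1$. For $i\ge2$, put $Y_i=X_1+v_i$ on $E$. Outside $E$, keep $X_i$ unless it lies in $[v_i,v_i+r]$. In that case draw $Y_i$ from the law of $X_i$ given $E\cap\{X_i\notin[v_i,v_i+r]\}$.

Then $Y_i$ is uniform and $\mathbb P(Y_i\ne X_i)\le2r$. We have thus obtained a plan with $\Lambda(Y)=v$ whenever $Y_1\le r$.

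Choose a smooth $\psi\ge0$ that equals one on $[0,r/2]$ and vanishes on $[r,1]$. Define
$$f_1(y)=-\min\{(r-y_1)^+,\ \|\Lambda(y)-v\|_1\},\qquad f_2(y)=C_0\|y\|_2^2-\psi(y_1)\|\Lambda(y)-v\|_2^2,$$
with $C_0$ so large that $f_2$ is convex. Since $\mathbb E\|Y\|_2^2$ is the same for all plans, the plan above is optimal for both functions.

The event $\{Y_1\le r/2\}$ always has probability $r/2$. By Markov's inequality, a plan with gap at most a small $\varepsilon$ gives mass at least $r/4$ to $\{\|\Lambda(y)-v\|_1\le t\}$, where $t=C\varepsilon$ for $f_1$ and $t=C\sqrt\varepsilon$ for $f_2$. Apply (2), taking for $\varepsilon$ a small multiple of $\gamma^{-1/d}$ and of $\gamma^{-2/(d+1)}$, respectively. ∎

## A Appendix: Proof of Theorem 3(b)

*Step 1) No single risk determines the tail event.* Let $\lambda>0$ and $t_j=\min\{1,\lambda w_j\}$, so that $t_1\le t_j\le t_d\le t_1w_d/w_1$. The event in (8) is almost surely $A=\{t\cdot X>\tau\}$, where $\tau=\mathrm{VaR}_\alpha(t\cdot X)$. The inequalities
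$$t_1S\le t\cdot X\le\sum_jt_j-t_1(d-S)$$
and the assumption on $\mathrm{VaR}_\alpha(S)$ give $t_d<\tau<\sum_jt_j-t_d$.

Whatever the value of $X_i$, the event $A$ therefore occurs if the other coordinates are close to one, and fails if they are close to zero. So for some $c_0>0$,
$$c_0\le p_i(x):=\mathbb P(A\,|\,X_i=x)\le1-c_0 .$$
In particular $G_i(A)>0$ for all $i$, which proves the assertion about (9).

*Step 2) All risks that are not frozen move.* Fix $\rho$ as in the statement, and put $\lambda=\lambda(\rho)>0$ and $k=k(\rho)$. By the concavity of $\Phi$, an optimizer $(A,g)$ of (6) maximizes the Lagrangian and uses the whole budget. By (8), $g_i=0$ for frozen risks, and $g_i=G_i(A)>0$ if $\lambda w_i<1$.

Suppose that $\lambda w_i=1$. Since $k$ is constant near $\rho$, we have $\lambda(\rho')=\lambda$ for some $\rho'<\rho$. By (8), optimizers for $\rho$ and $\rho'$ can differ only in $g_i$. Hence $2w_ig_i\ge\rho-\rho'>0$.

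*Step 3) Densities for the moving risks.* Fix a risk $i$ that is not frozen, write $p=p_i$, and define
$$F(x)=\frac{g_i}{G_i(A)}\int_0^x\big(p-1_{[\alpha,1]}\big).$$
Then $F(0)=F(1)=0$, $p-1\le F'\le p$ and $\int_0^1F=g_i$. By Steps 1 and 2, $F(x)\ge C^{-1}x(1-x)$. Given $X$ with $X_i=x$, draw $Y_i$ with density $K^+(x,\cdot)$ on $A$ and $K^-(x,\cdot)$ on $A^c$, where
$$K^+(x,y)=1_{\{y>x\}}\frac{p(y)-F'(y)}{F(x)}\exp\Big(-\int_x^y\frac pF\Big),$$
$$K^-(x,y)=1_{\{y<x\}}\frac{1-p(y)+F'(y)}{F(x)}\exp\Big(-\int_y^x\frac{1-p}F\Big).$$
Differentiating the product of $F(y)$ and the respective exponential shows that both are probability densities in $y$. They are bounded by $1/F(x)$. The integral of $p/F$ diverges at $0$ and that of $(1-p)/F$ diverges at $1$, so
$$\int_0^1p(x)K^+(x,y)\,dx=p(y)-F'(y),\qquad\int_0^1(1-p(x))K^-(x,y)\,dx=1-p(y)+F'(y).$$
Thus $Y_i$ is uniform, and $\mathbb E[(Y_i-X_i)1_A]=-\int_0^1yF'(y)\,dy=g_i$. The move is upward on $A$ and downward on $A^c$, so $\mathbb E|Y_i-X_i|=2g_i$.

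Draw the moving risks conditionally independently, and keep the frozen risks fixed. This is an optimal plan. Given $X=x$, its moving risks have joint density at most $C\kappa(x)$, where
$$\kappa(x)=\prod_{i\text{ not frozen}}\frac1{x_i(1-x_i)} .$$
Since $\bar\mu$ has a bounded density, $\mathbb E\kappa(X)^s<\infty$ for all $s<1$.

*Step 4) Densities for the frozen risks.* Put $\varepsilon=\gamma^{-1/(k+1)}$. Split $\{\kappa\le\gamma\}$ into the classes on which $2^j\le\kappa<2^{j+1}$. For class $j$, divide $[0,1]$ into $n_j=\lceil(\gamma/2^j)^{1/(k+1)}\rceil$ equal intervals. Redraw each frozen $Y_i$ independently from the law of $X_i$ given the class of $X$ and the interval containing $X_i$.

This preserves the marginals. The classes depend only on the moving coordinates, so each new conditional density is at most $M^2n_j$. As $k\ge1$, the change in $Y$ has expected norm at most $C\varepsilon\,\mathbb E\kappa^{1/(k+1)}\le C\varepsilon$.

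On $\{\kappa\le\gamma\}$, the conditional density of $Y$ given $X$ is now at most
$$C\kappa\,(\gamma/\kappa)^{k/(k+1)}=C\gamma\varepsilon\,\kappa^{1/(k+1)} .$$
This part of the joint law therefore has $D(\,\cdot\,|\theta^{\rm prod})\le C\gamma\varepsilon$.

*Step 5) The remaining mass.* Markov's inequality with $s=1-1/(2d)$, together with $\gamma^{-1}\le\varepsilon^2$, gives
$$v:=\mathbb P(\kappa(X)>\gamma)\le C\varepsilon^{2-1/d}.$$
Let $R$ be the union of $\{\kappa(X)>\gamma\}$ and an independent event of probability $\varepsilon$. Then $\varepsilon\le\mathbb P(R)\le C\varepsilon$. On $R$, redraw all $Y_i$ independently from their conditional laws given $R$. This preserves the marginals and changes $Y$ by at most $C\varepsilon$ in expected norm.

The density of $Y_i$ given $R$ is at most $1+\varphi_i/\varepsilon$, where $\varphi_i$ is the density of $\mathbb P(Y_i\in\cdot\,,\kappa(X)>\gamma)$ before the redrawing. We have $0\le\varphi_i\le1$ and $\int\varphi_i=v$. So the part of the joint law on $R$ has
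$$D(\,\cdot\,|\theta^{\rm prod})\le\mathbb P(R)\,(2+2v/\varepsilon^2)^d\le C .$$
Adding the two parts and using $\theta\ge\theta^{\rm prod}/2$, we obtain $D(\pi|\theta)\le C\gamma\varepsilon$.

Steps 4 and 5 raise the cost by at most $C_1\varepsilon$, where $C_1$ does not depend on $g$. We therefore carry out Steps 3 to 5 with $(1-C_1\varepsilon/\rho)g$ in place of $g$. For large $\gamma$ this factor is at least $1/2$, so all estimates remain valid. The result is a plan with gap at most $C\varepsilon$, and (1) gives $e_{\theta,\gamma}\le C\varepsilon$. ∎
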